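# Sparse Estimation with Totally Positive Dictionaries from $O(k\log k)$ Measurements per Sign Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dictionaries imposed by physics are totally positive. Gaussian blur, decaying exponentials and monomials all have this property, wherever the samples are taken. Their columns can be arbitrarily coherent, and existing guarantees require nonnegative coefficients, separated sources or a special sampling pattern. We give a polynomial-time estimator that needs none of these assumptions. If a $k$-sparse vector has $\nu$ blocks of equal sign, the estimator recovers it exactly from $n=O(k\nu\log(k+1))$ noiseless measurements, for every dictionary with positive maximal minors. This is within a logarithmic factor of the necessary $2k$ for bounded $\nu$, and is $O(k^2\log(k+1))$ for arbitrary signs. The bound does not depend on the number $m$ of columns, the conditioning, the support or the magnitudes. The estimator is invariant to row mixing and column scaling, and its expected arithmetic cost is polynomial in $n$ and $\log m$.

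## 1 Introduction

Consider the noiseless model

$$\boldsymbol y=\Phi\boldsymbol x_0,\qquad \Phi\in\mathbb R^{n\times m},\quad m>n,\quad \|\boldsymbol x_0\|_0\le k. \tag{1}$$

If every $n$ columns of $\Phi$ are independent and $n\ge 2k$, then $\boldsymbol y$ determines $\boldsymbol x_0$. This stays true when $\Phi$ is replaced by $W\Phi D$, with $W$ invertible and $D$ invertible and diagonal. The usual conditions for *efficient* recovery do not survive such a change.

Wipf [19] asked how far recovery can be made independent of this kind of dictionary structure, and of right multiplication by a further matrix $S$. He showed that the Type II Bayesian cost is invariant to $W$ and $D$. He also showed that every support of size below $n$, with every sign pattern, admits *some* magnitudes for which this cost has a unique minimum at $\boldsymbol x_0$.

We obtain efficient recovery for *all* magnitudes, on a large class of coherent dictionaries. The class is closed under multiplication by $W$ and $D$, and it accommodates totally nonnegative $S$. Section 2 reviews existing estimators and Section 3 defines the class. Section 4 gives the estimator and its analysis, and Section 5 gives applications.

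## 2 Penalized Regression and Its Alternatives

For totally positive dictionaries, convex methods recover nonnegative vectors from about $2k$ measurements, with no separation between the sources [8, 10, 18]. With signed coefficients the guarantees assume separation [2, 4], and basis pursuit can provably fail [14]. Rescaling cannot remove the problem. If any weighted $\ell_1$ norm recovers all $k$-sparse vectors, then $n$ is at least of order $k\log(m/k)$ [11], so refining the grid eventually defeats it.

The Type II cost $\log|\Phi\Gamma\Phi^T|+\boldsymbol y^T(\Phi\Gamma\Phi^T)^{-1}\boldsymbol y$ can have spurious minima even for $k=2$. Take $\Phi=[I,\ \boldsymbol 1]$, which belongs to our class, and $\boldsymbol y=\boldsymbol 1-\frac{n}{n-1}\boldsymbol e_1$. The point $\Gamma=\mathrm{diag}(y_1^2,\dots,y_n^2,0)$ is the unique minimizer on the face $\gamma_{n+1}=0$. The derivative in $\gamma_{n+1}$ there is $\sum_i y_i^{-2}-(\sum_i y_i^{-1})^2=\sum_i y_i^{-2}>0$, so the point is a strict local minimum.

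Other methods tolerate coherence under other assumptions. Prony-type methods need algebraically structured samples [1, 15]. Sparse Fourier interpolation chooses its own samples [6]. A recent algorithm for arbitrary designs assumes a random support [5]. Without such assumptions one can enumerate about $m^k$ supports, or solve a linear program for each of about $m^{\nu-1}$ placements of the sign changes. We know of no published polynomial-time method for the class below.

## 3 Structured Dictionaries

Call a dictionary **positive** if all its $n\times n$ minors, with columns in increasing order, are positive. We study

$$\Phi=W\widetilde\Phi D,\qquad \widetilde\Phi\text{ positive}, \tag{2}$$

where none of the three factors is known.

Every Chebyshev system evaluated on a finite grid has this form. Examples are the matrices $[K(\tau_i,u_j)]$ for the kernels $e^{-(\tau-u)^2}$ and $e^{\tau u}$, and for $1/(\tau+u)$ on the positive half-line. Here $(\tau_i)$ and $(u_j)$ are arbitrary increasing sequences. All minors of these three matrices are positive [13].

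**Lemma 1.** Let $\widetilde\Phi$ be positive. Let $S$ have nonnegative $n\times n$ minors, with every $n$ of its columns independent. Then $\widetilde\Phi S$ is positive.

Thus (2) includes $W\widetilde\Phi SD$ for every such blur $S$, however ill-conditioned.

A **sign block** of a vector is a maximal run of equal signs among its nonzero entries, read in index order. A nonnegative vector has at most one sign block, and a $k$-sparse vector has at most $k$.

## 4 Analysis

For integers $1\le\nu\le k$, set

$$M=16k,\qquad q=140\nu,\qquad \rho=q\big(1+\lceil\ln(8Mq)\rceil\big),\qquad n_0(k,\nu)=26M\rho+2. \tag{3}$$

Then $n_0(k,\nu)=O(k\nu\log(k+1))$. We have not optimized the constants. Proofs are in the Appendix.

**Theorem 1.** Let $\Phi$ have the form (2), with $n\ge n_0(k,\nu)$. Suppose that $\|\boldsymbol x_0\|_0\le k$ and that $D\boldsymbol x_0$ has at most $\nu$ sign blocks. There is a randomized algorithm, with input $(\Phi,\boldsymbol y,k,\nu)$, that has the following properties.

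1. Its only possible output is $\boldsymbol x_0$.
2. For every integer $R>21k\ln(m+n)$, it halts within $R$ rounds with probability at least $1-e^{-R/8}$.
3. Each round reads $O(n)$ columns, and the expected total number of arithmetic operations is polynomial in $n$ and $\log m$. For rational data, the expected bit complexity is polynomial in $n$, $\log m$ and the length of the entries.

The choice $\nu=k$ covers every $k$-sparse vector and allows $k$ of order $\sqrt{n/\log n}$. Up to the logarithm, this is what coherence arguments give for the *least* coherent dictionaries [9].

When $\nu$ is polylogarithmic in $k$, the bound is optimal up to polylogarithmic factors. Indeed $n\ge2k$ is necessary even for $\nu=1$. A null vector of $\widetilde\Phi$ on $n+1$ columns alternates in sign, and its positive and negative parts have the same image.

### 4.1 An Estimator Invariant to $W$ and $D$

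Assume $m\ge2n$. The Appendix reduces the remaining case to this one.

The estimator keeps a weight for each column, initially 1. In each round it projects out $n-2$ columns and locates $\boldsymbol y$ in the plane that remains. This location selects a group of columns, whose weights are doubled. The reweighting scheme is Clarkson's [7]. The work lies in choosing the projection so that the selected group tends to meet the support.

Put $h=n-2-2M\rho$.

**Lemma 2.** Given positive weights with total $w$, one can construct a set $H$ of $h$ columns and a partition of the other columns into consecutive **arcs** $I_1<\dots<I_M$ such that:

- between any two columns outside $H$ lies an even number of columns of $H$;
- each arc has at least $6\rho$ columns and weight at most $2w/M$.

The first requirement is Gale's evenness condition [12]. It keeps the projection from creating new sign blocks.

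For $\boldsymbol i\in\{0,\dots,2\rho\}^M$, let $T(\boldsymbol i)$ consist of $H$ and the first $2i_l$ columns of each arc $I_l$. One round proceeds as follows.

1. Construct $H,I_1,\dots,I_M$ from the current weights.
2. Draw $\boldsymbol i\in\{0,\dots,2\rho\}^M$ subject to $\sum_l i_l=M\rho$, with probability proportional to
$$\omega(\boldsymbol i)=(1-1/q)^{\sum_l|i_l-\rho|}. \tag{4}$$
Then $|T(\boldsymbol i)|=n-2$. Let $\Pi:\mathbb R^n\to\mathbb R^2$ be a linear map whose kernel is the span of these columns.
3. If $\Pi\boldsymbol y=0$, express $\boldsymbol y$ in these columns. Output the coefficients if at most $k$ are nonzero, and otherwise end the round.
4. If $\Pi\boldsymbol y\ne0$, let $a_l$ be the first column of $I_l$ outside $T(\boldsymbol i)$. The lines through $\Pi\boldsymbol\phi_{a_1},\dots,\Pi\boldsymbol\phi_{a_M}$ occur in cyclic order, by Lemma 3 below. They divide the projective line into $M$ sectors. Sector $l$ runs from $a_l$, included, to $a_{l+1}$, excluded, where $a_{M+1}=a_1$. The **label** is the index $l$ of the sector containing $\Pi\boldsymbol y$. Double the weights in $I_l$.

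Every decision depends only on linear dependence and on the cyclic order of lines. Neither $W$ nor $D$ affects these. We may therefore assume that $\Phi$ is positive, and write

$$\boldsymbol y=\sum_{s\in\mathcal S}c_s\boldsymbol\phi_s,\qquad c_s\neq0,\qquad |\mathcal S|\le k,$$

where $(c_s)$ has at most $\nu$ sign blocks.

### 4.2 Sign Changes Along a Sweep

Let $\Phi_T$ list the columns in $T$ in increasing order. Define

$$F(T)=\det[\Phi_T,\boldsymbol y]\quad(|T|=n-1),\qquad \Delta(T)=\det\Phi_T>0\quad(|T|=n).$$

We write $T+a$ for $T\cup\{a\}$. For $s\notin T$, put $g_s(T)=F(T)/\Delta(T+s)$. Sign changes of a sequence are counted after deleting zeros.

**Lemma 3.** Let $|U|=n-2$, and let $a<a'$ lie outside $U$.

(i) After $U$ is projected out, the lines through the remaining columns are distinct and occur in cyclic index order. The image of $\boldsymbol y$ is nonzero and lies in the sector from $a$, included, to $a'$, excluded, exactly when
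$$F(U+a')\ne0\quad\text{and}\quad F(U+a)F(U+a')\le0. \tag{5}$$

(ii) Let $s\notin U$. Then $g_s(U+a')-g_s(U+a)$ is a positive multiple of $F(U+s)$ if $s>a'$, and a negative multiple if $s<a$.

Part (ii) says that taking a difference corresponds to projecting out one more column. This lets us imitate the classical proof of Descartes' rule of signs by Rolle's theorem.

Let $B$ be a set of $n-1-p$ columns, and call the other columns **free**. The **relative signs** are

$$\sigma_s=\operatorname{sgn}(c_s)\,(-1)^{|\{u\in B:\,u>s\}|},\qquad s\in\mathcal S\setminus B.$$

Let $v$ be the number of sign changes in this sequence. Let $r(B)$ be whichever of $v$ and $v+1$ has the parity of $p$.

List the free columns as $u_1<\dots<u_N$. Partition them into consecutive **cells**, so that each member of $\mathcal S\setminus B$ forms a cell by itself. For a set $X$ of free columns, let $X^{\leftarrow}$ have as many elements in each cell as $X$ does, placed at the start of that cell. The **sweep** is the sequence of sets

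$$T_j=B\cup\{u_{j+1},\dots,u_{j+p}\}^{\leftarrow},\qquad 0\le j\le N-p. \tag{6}$$

**Lemma 4.** If $r(B)\le p$, the sequence $F(T_j)$ has at most $4r(B)$ sign changes.

The bound applies to the whole sweep, however many cells and support points it passes. All the arcs that miss $\mathcal S$ can therefore be charged to one budget of size $O(\nu)$.

Lemma 4 is an analogue, for arbitrary positive dictionaries, of Sylvester's rule for the real zeros of $\sum_s c_s(\tau-s)^p$ (see [17]). The windows (6) are modeled on the knot windows of spline blossoms [16].

Since $\boldsymbol x_0$ is arbitrary, we must also control exact zeros.

**Lemma 5.** Suppose $\mathcal S\not\subset B$ and $r(B)\le p$. Let $a_1<\dots<a_p<a'_1<\dots<a'_p$ be free columns, with no member of $\mathcal S\setminus B$ in $[a_1,a'_p]$. Then at most $r(B)+1$ of the numbers

$$F\big(B\cup\{a_1,\dots,a_{p-j}\}\cup\{a'_1,\dots,a'_j\}\big),\qquad 0\le j\le p, \tag{7}$$

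are zero.

### 4.3 The Label Finds the Support

**Lemma 6.** Whatever the current weights, with probability at least $1/2$ a round either outputs $\boldsymbol x_0$ or selects an arc that meets $\mathcal S$.

The reason is that a label in an arc missing $\mathcal S$ shows up as a sign change in $q$ different sweeps. The distribution (4) varies slowly enough that the base sets of these sweeps have comparable weight. Each sweep contains only $O(\nu)$ sign changes, so these labels contribute probability $O(\nu/q)$. The logarithm in $\rho$ ensures that every arc usually has enough projected-out columns for this comparison.

## 5 Applications

Ben-Or and Tiwari [1] interpolate a $k$-term polynomial from $2k$ values along a geometric progression. For prescribed positive points, Borodin and Tiwari [3] showed that the existence of a sparse interpolant is decidable. Theorem 1 gives efficient recovery from such points.

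**Corollary 1.** A real polynomial of degree below $m$, with at most $k$ terms and at most $\nu$ sign blocks, can be recovered from its values at any $n_0(k,\nu)$ distinct positive points. The expected number of arithmetic operations is polynomial in $k$ and $\log m$. Given access to kernel values, the same holds for signed sums of real exponentials or of Gaussian translates. The parameters may lie on any grid of $m$ points, and the sample locations may be any distinct reals.

For these kernels, a corrupted measurement is one more column of a positive dictionary.

**Corollary 2.** Let all minors of $G\in\mathbb R^{N\times m}$ be positive, and let $N\ge n=n_0(2k,2k)$. Suppose $\boldsymbol y=G\boldsymbol x_0+\boldsymbol e$, where $\|\boldsymbol x_0\|_0\le k$ and $\|\boldsymbol e\|_0\le kN/(2n)$. Then $\boldsymbol x_0$ can be recovered exactly, with an expected number of arithmetic operations polynomial in $N$ and $\log m$.

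Thus a fraction of order $1/(k\log(k+1))$ of the samples may be corrupted, at arbitrary positions and by arbitrary amounts.

## 6 Conclusion

On totally positive dictionaries, efficient recovery can be made independent of coherence, scaling, grid size and coefficient magnitudes. The price is $O(k\log(k+1))$ measurements per sign block.

Two limitations remain. We have not closed the gap between $O(k^2\log k)$ and $2k$ for vectors with many sign changes. Also, the results assume exact arithmetic and no dense noise. Under dense noise, no bound on coefficient error can hold uniformly over a class whose columns may be arbitrarily close.

## Appendix

***Proof of Lemma 1***: By the Cauchy–Binet formula, a maximal minor of $\widetilde\Phi S$ is a sum of positive multiples of the $n\times n$ minors of $n$ columns of $S$. These minors are nonnegative, and by independence they are not all zero. ∎

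***Proof of Lemma 2***: Start with $H$ equal to the $\lfloor h/2\rfloor$ heaviest columns. Every other column has weight at most $2w/h$.

While $H$ has a maximal run of consecutive indices that has odd length and does not contain $m$, add the index following that run. Each addition lowers the number of such runs, including when it merges two runs. So there are at most $\lfloor h/2\rfloor$ additions. Then add the largest missing indices until $|H|=h$. Every run not containing $m$ now has even length, which is the first property.

At least $6M\rho$ columns remain, because $m\ge2n$. Divide them into consecutive packets of $6\rho$ columns, with the last packet absorbing the remainder. There are at least $M$ packets. Since $h\ge24M\rho$, each weighs at most $12\rho\cdot 2w/h\le w/M$.

Merge packets from left to right, closing a group as soon as its weight reaches $w/M$. Each group weighs at most $2w/M$. Since $H$ has positive weight, at most $M-1$ groups are closed, and at most one is left open. Split groups at packet boundaries until there are exactly $M$. ∎

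***Proof of Lemma 3***: Put $[\boldsymbol u,\boldsymbol u']=\det[\Phi_U,\boldsymbol u,\boldsymbol u']$, which is an area form on the quotient plane. Put $\boldsymbol\psi_a=(-1)^{|\{u\in U:u>a\}|}\boldsymbol\phi_a$. Sorting the columns gives

$$[\boldsymbol\psi_a,\boldsymbol y]=F(U+a),\qquad [\boldsymbol\psi_a,\boldsymbol\psi_{a'}]=\Delta(U+a+a')>0\quad(a<a').$$

So the images of the $\boldsymbol\psi_a$ turn in one direction, through a total angle less than $\pi$. This proves (i).

Any four vectors in a plane satisfy

$$[\boldsymbol\psi_{a'},\boldsymbol y][\boldsymbol\psi_a,\boldsymbol\psi_s]-[\boldsymbol\psi_a,\boldsymbol y][\boldsymbol\psi_{a'},\boldsymbol\psi_s]=[\boldsymbol\psi_a,\boldsymbol\psi_{a'}][\boldsymbol\psi_s,\boldsymbol y].$$

The brackets $[\boldsymbol\psi_a,\boldsymbol\psi_s]$ and $[\boldsymbol\psi_{a'},\boldsymbol\psi_s]$ are both positive if $s>a'$, and both negative if $s<a$. Dividing by $\Delta(U+a+s)\Delta(U+a'+s)$ proves (ii). ∎

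The next two proofs use the following observations.

*(A) Suppose $r(B)=0$. Let $T=B\cup X$ with $|X|=p$ free columns, and suppose each $s\in\mathcal S\setminus T$ lies before all of $X$ or after all of $X$. Then the terms of*
$$F(T)=\sum_{s\in\mathcal S\setminus T}c_s\det[\Phi_T,\boldsymbol\phi_s]$$
*are nonzero and have one common sign, which does not depend on $X$.*

Indeed, the term for $s$ has sign $\sigma_s$ or $(-1)^p\sigma_s$. Here $p$ is even and all the $\sigma_s$ agree.

*(B) If $r(B)\ge1$, $p\ge1$ and $\mathcal S\not\subset B$, then $r(B+s)=r(B)-1$ for some $s\in\mathcal S\setminus B$.*

Take $s$ to be the last member of the first block of relative signs. Adding it to $B$ reverses the relative signs before $s$ and preserves those after $s$. So $v$ becomes $\max(v-1,0)$ while $p$ becomes $p-1$. In both cases $r$ drops by one.

***Proof of Lemma 4***: We use induction on $r(B)$. If $\mathcal S\subset B$, the sequence is zero. If $r(B)=0$, then (A) applies to every $T_j$, because members of $\mathcal S\setminus B$ are singleton cells. In that case there are no sign changes.

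Otherwise choose $s=u_\ell$ as in (B). Let $T'_j$, for $0\le j\le N-p$, be the sweep with base $B+s$, window length $p-1$, and the cell $\{s\}$ removed. Split the indices $j$ into three ranges, any of which may be empty.

*Middle range, $\ell-p\le j\le\ell-1$.* The window contains $s$, and $T_j=T'_j$.

For the other two ranges, consider consecutive indices $j,j+1$ in the same range, and let

$$U=B\cup\{u_{j+2},\dots,u_{j+p}\}^{\leftarrow}.$$

Then $T_j=U+a$, where $a$ is the first column outside $U$ in the cell of $u_{j+1}$. Likewise $T_{j+1}=U+a'$, where $a'$ is the first column outside $U$ in the cell of $u_{j+p+1}$. Hence $a\le a'$.

*Left range, $j<\ell-p$.* Here $a'<s$ and $U+s=T'_{j+1}$. By Lemma 3(ii), $g_s(T_{j+1})-g_s(T_j)$ is a nonnegative multiple of $F(T'_{j+1})$.

*Right range, $j\ge\ell$.* Here $s<a$ and $U+s=T'_j$. The same difference is a nonpositive multiple of $F(T'_j)$.

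A sequence has at most one more sign change than its sequence of differences, and $g_s(T_j)$ has the sign of $F(T_j)$. So on each outer range, $F(T_j)$ has at most one more sign change than $F(T'_j)$ has on that range. On the middle range the two sequences agree. Joining the three ranges adds at most two sign changes. The total is at most $4r(B+s)+4=4r(B)$. ∎

***Proof of Lemma 5***: Call $z_1,z_2,\dots$ *weakly alternating* if the numbers $(-1)^jz_j$ are all nonnegative or all nonpositive. We show by induction that (7) has no weakly alternating subsequence of length $r(B)+2$. This suffices, because the zeros form a weakly alternating subsequence.

If $r(B)=0$, the numbers (7) are nonzero and of one sign, by (A). The same is true if $|\mathcal S\setminus B|=1$, since then there is a single term and its sign does not depend on $j$.

Otherwise choose $s$ as in (B), and note that $\mathcal S\not\subset B+s$. Replace $F$ by $g_s$ in (7), which preserves signs. By Lemma 3(ii), the $j$-th difference of this sequence is a nonzero multiple of

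$$F\big((B+s)\cup\{a_1,\dots,a_{p-1-j}\}\cup\{a'_1,\dots,a'_j\}\big),$$

and all the multipliers have the same sign. A weakly alternating subsequence of length $L$ yields one of length $L-1$ among the differences: between each pair of its consecutive terms, choose a difference with the required weak sign. The induction hypothesis for $B+s$ completes the proof. ∎

***Proof of Lemma 6***: If $\mathcal S\subset T(\boldsymbol i)$, the round outputs $\boldsymbol x_0$. So we may assume $\mathcal S\not\subset H$. Call an arc *empty* if it misses $\mathcal S$.

*Step 1: rotation.* Consider any set $B=T(\boldsymbol b)$. Between two free columns lies an even number of members of $B$. The relative signs therefore have at most $\nu-1$ changes.

Moving the first column of $\Phi$ to the end and multiplying it by $(-1)^{n-1}$ preserves positivity and the cyclic order of lines. Repeat this operation until a nonempty arc comes last, with no arc split, and renumber the arcs cyclically. The sectors and the distribution (4) are unaffected.

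The rotation cuts the sequence of relative signs once, exchanges the two parts, and multiplies each part by a common sign. It adds at most one sign change. We may thus assume that every empty arc has index $l<M$, and that

$$r(T(\boldsymbol b))\le\nu+1 \tag{8}$$

for every base set used below.

*Step 2: the distribution.* Let $\Lambda_t$ be the set of $\boldsymbol i\in\{0,\dots,2\rho\}^M$ with sum $M\rho-t$. Let $Z_t=\sum_{\boldsymbol i\in\Lambda_t}\omega(\boldsymbol i)$. Let $A(u)$ be the corresponding total for $M/2$ coordinates with $\sum(i_l-\rho)=u$. The function $A$ is even, so the Cauchy–Schwarz inequality gives

$$Z_t=\sum_uA(u)A(-t-u)\le\sum_uA(u)^2=Z_0. \tag{9}$$

Replacing $i_l=u$ by $i_l=\rho$ and applying (9) shows that $\Pr(i_l=u)\le(1-1/q)^{|u-\rho|}$. Call $\boldsymbol i$ *deep* if every $i_l\ge q$. By (3),

$$\Pr(\boldsymbol i\text{ is not deep})\le Mq\,e^{-(\rho-q)/q}\le 1/8. \tag{10}$$

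*Step 3: double counting.* For $l<M$ and $0\le j<q$, put

$$\boldsymbol d_{l,j}=(q-1-j)\boldsymbol e_l+j\boldsymbol e_{l+1}.$$

If $\boldsymbol i\in\Lambda_0$ is deep, then $\boldsymbol b=\boldsymbol i-\boldsymbol d_{l,j}$ lies in $\Lambda_{q-1}$, and

$$\omega(\boldsymbol i)\le(1-1/q)^{-(q-1)}\omega(\boldsymbol b)\le e\,\omega(\boldsymbol b).$$

Let $E_1,\dots,E_{M-1}$ be any sets of deep vectors in $\Lambda_0$. Count each $\boldsymbol i\in E_l$ once for each of the $q$ values of $j$, and use (9). This gives

$$\sum_l\Pr(E_l)\le\frac eq\,\max_{\boldsymbol b\in\Lambda_{q-1}}\big|\{(l,j):\boldsymbol b+\boldsymbol d_{l,j}\in E_l\}\big|. \tag{11}$$

Fix $\boldsymbol b\in\Lambda_{q-1}$, and put $B=T(\boldsymbol b)$ and $p=2q-1$. Then $|B|=n-1-p$, and $r(B)\le p$ by (8). Every arc has at least $2\rho>p$ free columns.

Let $P_{l,t}$ consist of $B$, the first $p-t$ free columns of $I_l$, and the first $t$ free columns of $I_{l+1}$. For $\boldsymbol i=\boldsymbol b+\boldsymbol d_{l,j}$,

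$$T(\boldsymbol i)+a_l=P_{l,2j},\qquad T(\boldsymbol i)+a_{l+1}=P_{l,2j+1}. \tag{12}$$

*Step 4: labels in empty arcs.* For each empty arc $I_l$, let $E_l$ be the set of deep vectors with label $l$. Let the other $E_l$ be empty.

Form a sweep in which the free columns of each empty arc make one cell, and every other free column is a singleton cell. As the window passes from an empty arc $I_l$ into $I_{l+1}$, the sweep visits $P_{l,0},\dots,P_{l,p}$ consecutively. Distinct pairs $(l,j)$ therefore give distinct steps of this one sweep.

By (5) and (12), each pair counted in (11) gives a step at which $F$ either changes sign strictly or passes from zero to a nonzero value. In both cases $\mathcal S\not\subset P_{l,2j}$, because $\Pi\boldsymbol y\ne0$ and $a_l\notin\mathcal S$.

Choose $\boldsymbol z$ in the span of $\Phi_{\mathcal S}$ such that $\det[\Phi_T,\boldsymbol z]\ne0$ for every $(n-1)$-set $T\not\supset\mathcal S$. This only requires avoiding finitely many proper subspaces. For small $\eta>0$, the vectors $\boldsymbol y\pm\eta\boldsymbol z$ have the same support and coefficient signs as $\boldsymbol y$. Every counted step is a strict sign change for at least one of them. Applying Lemma 4 to both, and using (8), shows that at most $8(\nu+1)$ pairs are counted.

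*Step 5: rounds with no label.* Let $E$ be the set of deep vectors with $\Pi\boldsymbol y=0$ and $\mathcal S\not\subset T(\boldsymbol i)$. Since $M=16k$, some two consecutive arcs $I_l,I_{l+1}$ are both empty. Apply (11) with $E_l=E$ and all the other sets empty.

If $\boldsymbol b+\boldsymbol d_{l,j}\in E$, then $\mathcal S\not\subset B$ and $F(P_{l,2j})=0$. By Lemma 5 and (8), this holds for at most $\nu+2$ values of $j$.

Combining (10) with Steps 4 and 5, the round fails with probability at most

$$\frac18+\frac{e(9\nu+10)}{140\nu}\le\frac18+\frac{19e}{140}<\frac12.\qquad∎$$

***Proof of Theorem 1***: Any output is a $k$-sparse solution of (1). It equals $\boldsymbol x_0$, because every $2k$ columns are independent.

*Number of rounds.* Suppose first that $m\ge2n$. Call a round successful if it halts or selects an arc meeting $\mathcal S$, and count all rounds after halting as successful. By Lemma 6 and the Azuma–Hoeffding inequality, at least $R/4$ of the first $R$ rounds are successful with probability at least $1-e^{-R/8}$.

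Suppose this happens and the algorithm has not halted. Then some member of $\mathcal S$ has been doubled at least $R/(4k)$ times. Each round multiplies the total weight by at most $1+2/M$, so

$$2^{R/(4k)}\le m(1+2/M)^R\le m\,e^{R/(8k)}.$$

Since $\frac14\ln2-\frac18>\frac1{21}$, this forces $R\le21k\ln m$.

*Cost.* To sample (4), draw the coordinates independently and reject until their sum is $M\rho$. By (9), the acceptance probability is at least $1/(2M\rho+1)$.

After $R$ rounds the weights are constant on $O(nR)$ intervals and have $O(R)$ bits. On this representation, Lemma 2 can be carried out by sorting and binary search, in time polynomial in $n$, $R$ and $\log m$. The rest of a round is linear algebra on $\boldsymbol y$ and $n-2+M$ input columns. The stated costs follow from the exponential tail of the number of rounds.

*The case $m<2n$.* A null vector of $n+1$ consecutive columns of a positive dictionary alternates in sign. These null vectors therefore reveal the signs of $D$ up to one common sign. After correcting them, and negating a row if necessary, we may assume that $\Phi$ is positive. Append the columns

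$$\boldsymbol\phi_{m+j}=\sum_{t=0}^{n-1}(-j\epsilon)^t\boldsymbol\phi_{m-t},\qquad 1\le j\le n.$$

Expand a maximal minor that uses $d$ new columns and a set $Q$ of $n-d$ old ones. Its lowest-order term in $\epsilon$ comes from the $d$ smallest exponents $t_1<\dots<t_d$ with $m-t_i\notin Q$.

Sort the columns $\boldsymbol\phi_{m-t_1},\dots,\boldsymbol\phi_{m-t_d}$ into place in that order. The $i$-th passes exactly $t_i$ columns, which cancels its factor $(-1)^{t_i}$. The lowest-order coefficient is thus a maximal minor of $\Phi$ times a generalized Vandermonde determinant, and both are positive. So the enlarged dictionary is positive for all small $\epsilon>0$, and it has $m+n\ge2n$ columns.

Run the algorithm on it with $\epsilon$ as a formal variable. Each decision is determined by signs of determinants, which are polynomials in $\epsilon$ of degree below $n^2$. Compute these by interpolation and use the sign of the lowest nonzero coefficient. This reproduces the run for all sufficiently small $\epsilon$, at polynomial cost. ∎

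***Proof of Corollary 1***: The dictionaries are positive [13]. If $m\le n_0(k,\nu)$, solve the linear system directly. Otherwise apply Theorem 1. For polynomials, repeated squaring computes a requested column with $O(n_0\log m)$ multiplications. ∎

***Proof of Corollary 2***: Choose $n$ rows uniformly at random. By Markov's inequality, with probability at least $1/2$ at most $k$ of them are corrupted.

Append the columns $\boldsymbol e_n,-\boldsymbol e_{n-1},\dots,(-1)^{n-1}\boldsymbol e_1$ to the selected rows of $G$. Expand any maximal minor along its appended columns, last column first. The result is a minor of $G$, or 1. So the enlarged dictionary is positive, and with probability at least $1/2$ the selected data are $2k$-sparse in it.

Run the algorithm with parameters $(2k,2k)$ for $O(k\log(m+n))$ rounds. With probability bounded below by a constant, the first $m$ coordinates of its output equal $\boldsymbol x_0$. Accept a candidate only if it is $k$-sparse and fits all but $kN/(2n)$ of the $N$ measurements. Otherwise repeat.

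An accepted candidate differs from $\boldsymbol x_0$ by a $2k$-sparse vector whose image vanishes on at least $N-kN/n\ge2k$ rows. All minors of $G$ are nonzero, so this difference is zero. ∎
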